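\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Simple Algorithmic Solution to the Blotto Game using Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perchet, Rigollet and Le Gouic proved that one can sample from an $\eps$-optimal
strategy of the Blotto game on $n$ heterogeneous battlefields, with asymmetric
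budgets, in time $\tilde\cO(n^2+\eps^{-4})$, provided no battlefield is too
valuable. They proved a similar bound for $\eps$-Nash equilibria when values are
asymmetric. We give a short, self-contained proof of both results. Our sampler
takes time $\cO(n/\eps)$, whatever the budgets and values. It repeats one step:
subtract from the target marginals a family of uniform distributions that the
classical disk construction can couple. The proof uses no joint mixability
theorem, discretization or tensor scaling. It also avoids the explicit three- and
four-variable couplings on which the recent proof of Bichler and Ghosh rests.
\end{abstract}

\section{Introduction}

The Blotto game goes back to a 1921 note of Borel~\cite{Bor21}. Two players
simultaneously spread their resources over $n$ battlefields, and each battlefield
goes to whoever spends more on it. Expected payoffs depend only on the marginal
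distributions of the allocations, but the budget must be respected on every draw.
Solving the game therefore means finding good marginals and then coupling them so
that their sum is constant. The purpose of this paper is to make the second task
easy.

\medskip
\noindent{\bf Prior work.}
For equal budgets and common values the marginals are uniform, and they are
coupled by the disk construction of Gross and Wagner~\cite{GW50} and its
extensions~\cite{Las02,BEJ21}. With unequal budgets the poorer player abandons
battlefields at random, so her marginals have atoms at zero. Roberson~\cite{Rob06}
coupled them for identical battlefields. Kovenock and Roberson~\cite{KR21} found
the general form of the marginals by solving the Lotto game, in which budgets bind
only in expectation. We know of two proofs that these marginals can be coupled
efficiently whenever they can be coupled at all. Both begin by reducing to at most
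four variables.
\begin{itemize}
\item \emph{Tensor scaling.} Perchet, Rigollet and Le Gouic~\cite{PRG22} deduce
that a coupling exists from the joint mixability theorem of Wang and
Wang~\cite{WW16}. They approximate one by discretization, Sinkhorn iterations and
smoothing. Their main result \cite[Theorems 12 and 13]{PRG22} is a sampler for an
$\eps$-solution with running time
\begin{equation}\label{eq:old}
\cO\big(n^2+(\mathfrak m/\eps)^4\log(\mathfrak m/\eps)\big).
\end{equation}
Here $\mathfrak m\ge1$ is the largest ratio between the two players' values for a
battlefield.
\item \emph{Explicit couplings.} Bichler and Ghosh~\cite[Sections 3.1 and 4]{BG26}
obtain an exact sampler that runs in linear time. They couple three variables by a
weighted system of line segments, and four variables by gluing two triples along
an auxiliary uniform variable. Where gluing fails they condition on the atom,
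reflect, round again and use a second explicit three-variable coupling. They then
check that the two constructions cover all parameters.
\end{itemize}

\noindent{\bf Our contributions.}
We prove the main result of~\cite{PRG22} with~\eqref{eq:old} replaced by
$\cO(n/\eps)$, plus $\cO(n\log n)$ for preprocessing when values are asymmetric
(Theorem~\ref{th:main}). Their criterion for an exact coupling follows by letting
$\eps\to0$ (Theorem~\ref{th:exist}). Like theirs, our sampler is approximate. We
do not recover the exact sampler of~\cite{BG26}, and our gain over that paper is
in the proof.

The argument rests on Lemma~\ref{lem:peel}. After a standard rounding step, all
marginals are uniform except for one mixture, with weights $q$ and $1-q$. The
lemma shows that a family of uniform distributions, which the disk construction
can couple, can then be subtracted with weight $q$. What remains is a problem of
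the original kind. The lemma also shows that the marginals are within distance
$2q$ of another such family. So each round finishes exactly with probability $q$,
while giving up in that round costs an error of at most $2q$. The probabilities of
finishing in the various rounds add up to at most one. Hence giving up in a random
one of the first $N$ rounds costs at most $2/N$.

Several ingredients are borrowed. The reduction to one mixture is
from~\cite{PRG22}. As in~\cite{BG26}, we carry it out by pairwise rounding, a
weighted form of the pivotal method~\cite{DT98}. The closest antecedent of
Lemma~\ref{lem:peel} is the conditioning step of~\cite{BG26}, which also produces
densities with two levels and rounds them. That step shortens intervals from the
right and can leave an infeasible remainder. We subtract in the other branch of
the mixture and shorten from the left, which always works and can be iterated.
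Decompositions of monotone distributions into simple mixable pieces also appear in
existence proofs~\cite{WW11,Peb18}, and stopping at a random round is a familiar
device in stochastic optimization~\cite{GL13}.

Section~\ref{sec:games} describes the games, Section~\ref{sec:algo} builds the
sampler and Section~\ref{sec:errors} analyzes it.

\medskip
\noindent{\sc Notation.}
We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The uniform distribution
on $[a,b]$ is $\Unif[a,b]$, with $\Unif[a,a]=\delta_a$. The total variation
distance is $\TV(\mu,\nu)=\sup_H|\mu(H)-\nu(H)|$, and a random variable in an
argument of $\TV$ stands for its law. As in~\cite{PRG22,BG26}, running times count
operations on real numbers and uniform draws from $[0,1]$. For asymmetric values,
solving a cubic equation also counts as one operation. All time bounds hold in the
worst case.

\section{Blotto and Lotto solutions}\label{sec:games}

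\subsection{The Blotto game}

Player $P\in\{A,B\}$, whose opponent is $\bar P$, has a budget $T_P>0$ and values
$v_{P,1},\dots,v_{P,n}>0$ that sum to one. We assume $T_A\ge T_B$. A
\emph{strategy} of $P$ is a random vector $X_P\in[0,\infty)^n$ with
$\sum_iX_{P,i}\le T_P$ almost surely. The players draw independently, and $P$
earns $v_{P,i}$ if $X_{P,i}>X_{\bar P,i}$. Tied battlefields are awarded or shared
by an arbitrary rule.

A pair of strategies is an \emph{$\eps$-Nash equilibrium} if no player can gain
more than $\eps$ in expectation by deviating. Values are \emph{symmetric} if
$v_A=v_B$. In that case the two payoffs sum to one, and a strategy is
\emph{$\eps$-optimal} if the expected payoff it guarantees is within $\eps$ of the
best possible guarantee.

\subsection{The Lotto marginals}

For $\gamma,\lambda>0$, put $m_i=v_{A,i}\wedge\gamma v_{B,i}$ and
\[
b_i=\frac{m_i}{\lambda},\qquad
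p_{A,i}=\frac{m_i}{\gamma v_{B,i}},\qquad
p_{B,i}=\frac{m_i}{v_{A,i}},\qquad
\mu_{P,i}=(1-p_{P,i})\,\delta_0+p_{P,i}\,\Unif[0,b_i].
\]
The distributions $\mu_{P,i}$ are the Lotto equilibrium marginals of~\cite{KR21}
when they spend both budgets in expectation, that is, when
\begin{equation}\label{eq:budget}
2\lambda T_A=\sum_{i=1}^n\frac{m_i^2}{\gamma v_{B,i}},\qquad
2\lambda T_B=\sum_{i=1}^n\frac{m_i^2}{v_{A,i}}.
\end{equation}

\begin{proposition}[\cite{KR21,PRG22}]\label{pr:gamma}
The system~\eqref{eq:budget} has a solution, and one can be found in time
$\cO(n\log n)$. If $v_A=v_B=v$, then $\gamma=T_B/T_A$, $\lambda=T_B/(2T_A^2)$ and
$b_i=2T_Av_i$.
\end{proposition}

\begin{proof}
Eliminating $\lambda$ gives
$\sum_i m_i^2\,(\gamma T_A/v_{A,i}-T_B/v_{B,i})=0$. The left side is continuous in
$\gamma>0$, negative for small $\gamma$ and positive for large $\gamma$. On each
interval cut out by the ratios $v_{A,i}/v_{B,i}$, it is a nonzero polynomial of
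degree at most three. Sort the ratios, compute the coefficients by running sums,
and solve on each interval. The symmetric case follows by substitution.
\end{proof}

\subsection{From Lotto marginals to Blotto strategies}

Fix a solution $(\gamma,\lambda)$ of~\eqref{eq:budget}. The following criterion is
\cite[Theorem 5]{PRG22}. We derive it from our sampler in
Section~\ref{sec:control}.

\begin{theorem}\label{th:exist}
The Blotto game has a Nash equilibrium with marginals $\mu_{P,i}$ if and only if
\begin{equation}\label{eq:cond}
\max_{i\in[n]}b_i\le T_B .
\end{equation}
\end{theorem}

For symmetric values, \eqref{eq:cond} reads $\max_iv_i\le T_B/(2T_A)$. For
asymmetric values, \cite[Corollary 7]{PRG22} gives a sufficient condition in terms
of the divergence $\chi^2(v_A\|v_B)=\sum_iv_{A,i}^2/v_{B,i}-1$. We prove it in
Appendix~\ref{app:chi}, without the further assumption on $\chi^2(v_B\|v_A)$ made
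there.

\begin{proposition}\label{pr:chi}
Suppose that, for some $r\in[0,1)$,
\begin{equation}\label{eq:data}
\chi^2(v_A\|v_B)\le r^2\qquad\text{and}\qquad
\max_{i\in[n]}v_{B,i}\le(1-r)\frac{T_B}{2T_A}.
\end{equation}
Then every solution of~\eqref{eq:budget} satisfies~\eqref{eq:cond}.
\end{proposition}

\section{A peeling algorithm to compute solutions}\label{sec:algo}

In this section we consider one player, with budget $T>0$. We use two kinds of
families of marginals.

\begin{definition}
Consider a family of $n$ distributions on $[0,T]$ whose means sum to $T$.
\begin{itemize}
\item It is a \emph{state} if its members have the form
\begin{equation}\label{eq:state}
\mu_i=q_i\,\Unif[0,a_i]+(1-q_i)\,\Unif[0,b_i],
\qquad 0\le a_i\le b_i\le T,\quad 0\le q_i\le1 .
\end{equation}
\item It is a \emph{box} if its members are uniform on intervals whose widths
$w_i$ satisfy $\max_iw_i\le\frac12\sum_iw_i$.
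\end{itemize}
\end{definition}

Under~\eqref{eq:cond}, the Lotto marginals of player $P$ form a state with
$T=T_P$, $a_i=0$ and $q_i=1-p_{P,i}$. Boxes are easy to couple
(Lemma~\ref{lem:box}), so our aim is to reduce states to boxes.

\subsection{Reductions}

\subsubsection{Step 1: rounding to one mixture}

A state is \emph{reduced, with weight $q\in(0,1]$}, if up to relabeling it is
written as
\begin{equation}\label{eq:reduced}
\mu_1=q\,\Unif[0,a]+(1-q)\,\Unif[0,b_1],\qquad
\mu_i=\Unif[0,b_i]\quad(i\ge2),
\end{equation}
where $0\le a\le b_1$. A state whose members are all uniform is reduced, with
$q=1$ and $a=b_1$.

\begin{lemma}\label{lem:round}
Given a state $\mu$, one can draw in time $\cO(n)$ a random reduced state
$\hat\mu$ such that $\E[\hat\mu_i]=\mu_i$ for all $i$.
\end{lemma}

\begin{proof}
Call $i$ \emph{fractional} if $0<q_i<1$ and $a_i<b_i$. Suppose two indices $i,j$
are fractional. The line through $(q_i,q_j)$ along which
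$q_i(b_i-a_i)+q_j(b_j-a_j)$ is constant meets $[0,1]^2$ in a segment. Move
$(q_i,q_j)$ to a random endpoint of this segment, with the probabilities that
preserve its expectation. The sum of the means is unchanged. Each marginal is
preserved in expectation, because~\eqref{eq:state} is affine in $q_i$. At least
one of $i,j$ ceases to be fractional.

After at most $n-1$ moves, at most one index is fractional. Every other marginal
is uniform on an interval starting at $0$, whose right endpoint we rename $b_i$.
\end{proof}

\subsubsection{Step 2: peeling off a box}

\begin{lemma}\label{lem:peel}
Given a reduced state $\mu$ with weight $q$, one can compute in time $\cO(n)$
\begin{enumerate}
\item[(a)] a box $\nu$ and a state $\mu'$ such that $\mu_i=q\nu_i+(1-q)\mu_i'$ for
all $i$;
\item[(b)] a box $\bar\nu$ such that $\TV(\mu_i,\bar\nu_i)\le2q$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
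(a) Write $\mu$ as in~\eqref{eq:reduced} and put $D=T-(1-q)(b_1-a)$. Since
$0\le a\le b_1\le T$ and the means sum to $T$, we have
\[
qT\le D\le T,\qquad a\le D,\qquad a+\sum_{i\ge2}b_i=T+D .
\]
In particular $\sum_{i\ge2}b_i\ge T$. We look for widths such that
\begin{equation}\label{eq:widths}
w_1=a,\qquad qb_i\le w_i\le b_i\wedge D\quad(i\ge2),\qquad \sum_{i=1}^nw_i=2D .
\end{equation}
The range allowed for $w_i$ is nonempty because $qb_i\le qT\le D$. The smallest
allowed widths have sum
\[
T+D-(1-q)\sum_{i\ge2}b_i\;\le\;D+qT\;\le\;2D .
\]
The largest allowed widths have sum at least $2D$. This is clear if two of
$b_2,\dots,b_n$ exceed $D$. Otherwise, truncation at $D$ removes at most $T-D$
from the total $T+D$. Linear interpolation between the smallest and largest widths
therefore solves~\eqref{eq:widths}.

Let $\nu_1=\Unif[0,a]$ and $\nu_i=\Unif[b_i-w_i,b_i]$ for $i\ge2$. The means sum
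to $(T+D)-\frac12\sum_iw_i=T$ and no width exceeds $D$, so $\nu$ is a box.

If $q=1$, then $\nu=\mu$ and we take $\mu'=\mu$. Otherwise let
$\mu_i'=(\mu_i-q\nu_i)/(1-q)$. Then $\mu_1'=\Unif[0,b_1]$, and $\mu_i'=\delta_0$
whenever $b_i=0$. For every other $i$ we have $w_i>0$, and comparing densities
gives
\[
\mu_i'=q_i'\,\Unif[0,b_i-w_i]+(1-q_i')\,\Unif[0,b_i],
\qquad q_i'=\frac{q\,(b_i-w_i)}{(1-q)\,w_i}.
\]
Here $q_i'\in[0,1]$ because $qb_i\le w_i\le b_i$. The means of $\mu'$ sum to $T$
because those of $\mu$ and $\nu$ do. Thus $\mu'$ is a state.

(b) We have $\sum_ib_i=2T+q(b_1-a)$, so $\rho=2T/\sum_ib_i$ lies in $[1-q,1]$. Let
$\bar\nu_i=\Unif[0,\rho b_i]$. The widths $\rho b_i$ are at most $T$ and sum to
$2T$, so $\bar\nu$ is a box. As measures,
\[
\mu_i\;\ge\;(1-q)\,\Unif[0,b_i]\;\ge\;(1-q)\rho\,\bar\nu_i\;\ge\;(1-2q)\,\bar\nu_i ,
\]
which gives $\TV(\mu_i,\bar\nu_i)\le2q$.
\end{proof}

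For example, take $T=15$, $\mu_1=\frac45\delta_0+\frac15\Unif[0,15]$ and
$\mu_2=\mu_3=\mu_4=\Unif[0,9]$. Then $D=12$, and we peel off the box
$\{0\}\times[1,9]^3$ with weight $\frac45$. The remaining state consists of
$\Unif[0,15]$ and three copies of $\frac12\Unif[0,1]+\frac12\Unif[0,9]$.

\subsection{From boxes to sampling}

The only coupling we construct by hand is the classical disk
solution~\cite{GW50,Las02,BEJ21}.

\begin{lemma}\label{lem:box}
Given a box $\nu$, one can draw in time $\cO(n)$ a vector $X$ such that
$X_i\sim\nu_i$ for all $i$ and $\sum_iX_i=T$.
\end{lemma}

\begin{proof}
Let the intervals have midpoints $c_i$ and widths $w_i$, with $\sum_iw_i=2D$. Let
$k$ be the first index such that $w_1+\dots+w_k\ge D$. Each of the blocks
$\{i<k\}$, $\{k\}$ and $\{i>k\}$ has total width at most $D$. These three totals
are therefore the side lengths of a possibly degenerate triangle. Going around it
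yields unit vectors $e_i\in\R^3$, constant on each block, with $\sum_iw_ie_i=0$.

Draw $\omega$ uniformly on the unit sphere of $\R^3$ and set
$X_i=c_i+\frac12w_i\langle e_i,\omega\rangle$. By Archimedes' theorem,
$\langle e_i,\omega\rangle$ is uniform on $[-1,1]$, so $X_i\sim\nu_i$. Moreover
$\sum_iX_i=\sum_ic_i=T$.
\end{proof}

The triangle and the point $\omega$ require a constant number of square roots and
cosines. Appendix~\ref{app:arith} gives a variant that needs only arithmetic. We
can now state the whole sampler.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm} {\sc Peel}. \emph{Input:} a state $\mu$ and an integer $N\ge1$.

\smallskip
Draw a deadline $\tau$ uniformly from $[N]$. In rounds $t=1,2,\dots$:
\begin{enumerate}
\item Replace $\mu$ by a random reduced state (Lemma~\ref{lem:round}). Let $q$ be
its weight, and compute $\nu$, $\mu'$ and $\bar\nu$ (Lemma~\ref{lem:peel}).
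\item If $t=\tau$, return a draw from the box $\bar\nu$ (Lemma~\ref{lem:box}).
\item With probability $q$, return a draw from the box $\nu$. Otherwise replace
$\mu$ by $\mu'$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Approximation error and running time}\label{sec:errors}

\subsection{From approximate marginals to approximate solutions}

The next lemma is the usual verification of the Lotto equilibrium, with an error
term.

\begin{lemma}\label{lem:game}
Let $\eta\ge0$, and let $X_A,X_B$ be strategies such that
$\TV(X_{P,i},\mu_{P,i})\le\eta$ for all $P$ and $i$. Then $(X_A,X_B)$ is a
$3\eta$-Nash equilibrium. If values are symmetric, both strategies are
$2\eta$-optimal.
\end{lemma}

\begin{proof}
Put $\lambda_A=\lambda$ and $\lambda_B=\lambda/\gamma$. By the definition of the
marginals, for every $x\ge0$,
\begin{equation}\label{eq:linear}
v_{P,i}\,\mu_{\bar P,i}([0,x])\le v_{P,i}(1-p_{\bar P,i})+\lambda_Px,
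\qquad\text{with equality if }x\le b_i .
\end{equation}
Let $u_P=\sum_iv_{P,i}(1-p_{\bar P,i})+\lambda_PT_P$. Summing~\eqref{eq:linear}
shows that every strategy of $P$ earns at most $u_P+\eta$ against $X_{\bar P}$,
even if it wins all ties.

Now take independent variables $Z_{P,i}\sim\mu_{P,i}$. One of $p_{A,i},p_{B,i}$
equals $1$, so $Z_{A,i}\ne Z_{B,i}$ almost surely. The equality case
of~\eqref{eq:linear} and the identity $\sum_i\E[Z_{P,i}]=T_P$ give
\begin{equation}\label{eq:value}
\sum_{i=1}^nv_{P,i}\,\p(Z_{P,i}>Z_{\bar P,i})=u_P .
\end{equation}
The pairs $(X_{A,i},X_{B,i})$ and $(Z_{A,i},Z_{B,i})$ are within $2\eta$ in total
variation. Hence $X_P$ earns at least $u_P-2\eta$ against $X_{\bar P}$, which
proves the first claim.

For symmetric values, \eqref{eq:value} gives $u_A+u_B=1$. So $X_P$ guarantees
$1-(u_{\bar P}+\eta)=u_P-\eta$, while no strategy guarantees more than $u_P+\eta$.
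\end{proof}

\subsection{The error of the sampler}\label{sec:control}

\begin{proposition}\label{pr:error}
Given a state $\mu$ and an integer $N\ge1$, Algorithm {\sc Peel} returns in time
$\cO(nN)$ a vector $X\in[0,T]^n$ such that $\sum_iX_i=T$ and
$\TV(X_i,\mu_i)\le2/N$ for all $i$.
\end{proposition}

\begin{proof}
There are at most $N$ rounds, each of cost $\cO(n)$, and the output is always
drawn from a box. Only the error bound needs proof.

Consider the process with line 2 deleted, and let
$\sigma\in\{1,2,\dots\}\cup\{\infty\}$ be the round in which it returns. On the
event $\{\sigma\ge t\}$, let $\mu^{(t)}$ be the reduced state of round $t$, with
weight $q^{(t)}$ and boxes $\nu^{(t)},\bar\nu^{(t)}$. Lemma~\ref{lem:round} gives
$\mu_i=\E[\mu_i^{(1)}]$. Round $t$, if reached, returns with conditional
probability $q^{(t)}$. Lemmas~\ref{lem:peel}(a) and~\ref{lem:round} therefore give
\[
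\E\big[\1_{\sigma\ge t}\,\mu_i^{(t)}\big]
=\E\big[\1_{\sigma=t}\,\nu_i^{(t)}\big]
+\E\big[\1_{\sigma\ge t+1}\,\mu_i^{(t+1)}\big].
\]
By induction, for every $t\ge1$,
\[
\mu_i=\sum_{s<t}\E\big[\1_{\sigma=s}\,\nu_i^{(s)}\big]
+\E\big[\1_{\sigma\ge t}\,\mu_i^{(t)}\big].
\]
Conditionally on $\tau=t$, the law of $X_i$ is this same expression with
$\bar\nu_i^{(t)}$ in place of $\mu_i^{(t)}$. By Lemma~\ref{lem:peel}(b), its
distance to $\mu_i$ is at most
$2\,\E[\1_{\sigma\ge t}\,q^{(t)}]=2\,\p(\sigma=t)$. Averaging over the deadline,
\[
\TV(X_i,\mu_i)\le\frac2N\sum_{t=1}^N\p(\sigma=t)\le\frac2N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Condition~\eqref{eq:cond} is necessary because $X_{B,i}\le T_B$ almost surely and
$b_i$ lies in the support of $\mu_{B,i}$. Conversely, assume~\eqref{eq:cond} and
run {\sc Peel} on the marginals of player $P$. The output lies in the compact
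simplex $\{x\ge0:\sum_ix_i=T_P\}$, so its law converges weakly along a subsequence
as $N\to\infty$. By Proposition~\ref{pr:error}, the limit is a strategy with
marginals exactly $\mu_{P,i}$. Apply Lemma~\ref{lem:game} with $\eta=0$.
\end{proof}

\subsection{Computational complexity}

\begin{theorem}\label{th:main}
Let $\eps\in(0,1]$, and let $(\gamma,\lambda)$ be a solution of~\eqref{eq:budget}
that satisfies~\eqref{eq:cond}. Suppose each player runs {\sc Peel} on her Lotto
marginals with $N=\lceil6/\eps\rceil$. The resulting strategies form an
$\eps$-Nash equilibrium, and each draw takes time $\cO(n/\eps)$. In particular,
starting from the budgets and values alone:
\begin{enumerate}
\item if $v_A=v_B=v$ and $\max_iv_i\le T_B/(2T_A)$, each player can sample from an
$\eps$-optimal strategy in time $\cO(n/\eps)$;
\item if the values satisfy~\eqref{eq:data}, the players can sample from an
$\eps$-Nash equilibrium in time $\cO(n\log n+n/\eps)$.
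\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{pr:error} with Lemma~\ref{lem:game} for
$\eta=2/N\le\eps/3$. In the two particular cases, Propositions~\ref{pr:gamma}
and~\ref{pr:chi} supply a solution that satisfies~\eqref{eq:cond}.
\end{proof}

Since $n/\eps\le n^2+\eps^{-2}$, both running times are within the
bound~\eqref{eq:old}. Theorem~\ref{th:main} therefore contains Theorems 12 and 13
of~\cite{PRG22}.\footnote{As printed, their Theorem 13 on asymmetric values refers
to the hypotheses of their Corollary 6, which concerns symmetric values. Their
Corollary 7 appears to be meant. Either set of hypotheses implies~\eqref{eq:data}.}

\appendix
\section{Deferred computations}

\subsection{Proof of Proposition~\ref{pr:chi}}\label{app:chi}

Draw an index $I$ with law $v_B$ and let $Y=v_{A,I}/(\gamma v_{B,I})$. Then
$s:=\E[Y]=1/\gamma$ and $\var(Y)\le s^2r^2$. Equations~\eqref{eq:budget} read
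\[
2\lambda T_A/\gamma=\E[(Y\wedge1)^2]=:M,\qquad
2\lambda T_B/\gamma=\E[Y\wedge Y^{-1}].
\]
Since $b_i\le\gamma v_{B,i}/\lambda=2T_Av_{B,i}/M$, it suffices to show that
$M\ge1-r$.

Suppose $s\ge1$. Then $V=Y/s\le Y$ has mean $1$ and variance at most $r^2$. From
$(V\wedge1)^2\ge V-|V-1|$ we get $M\ge1-\E|V-1|\ge1-r$.

Suppose $s<1$. Since $T_A\ge T_B$,
\[
0\le M-\E[Y\wedge Y^{-1}]=\E[(Y-1)(Y\wedge Y^{-1})]\le\E[(Y-1)Y]
\le s^2r^2-s(1-s).
\]
Hence $1-s\le sr^2$, and so $\E[(Y-1)^2]\le s^2r^2+(1-s)sr^2\le r^2$. Finally,
$y\wedge y^{-1}\ge1-|y-1|$ for all $y>0$, which gives
$M\ge\E[Y\wedge Y^{-1}]\ge1-\E|Y-1|\ge1-r$. \qed

\subsection{Sampling a box with arithmetic operations only}\label{app:arith}

This variant is needed only if square roots and cosines are not allowed. Let
$W_1,W_2,W_3$ be the block totals in the proof of Lemma~\ref{lem:box}, with
indices taken modulo $3$. Put $t_j=D-W_j\ge0$, so that $W_j=t_{j+1}+t_{j+2}$.
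Choose $\ell$ with probability proportional to $t_{\ell+1}t_{\ell+2}$, draw
$U\sim\Unif[0,1]$, and set
\[
Y_\ell=W_\ell(1-U),\qquad Y_{\ell+1}=t_\ell+t_{\ell+2}U,\qquad
Y_{\ell+2}=t_{\ell+1}U .
\]
Then $Y_1+Y_2+Y_3=D$. If $\ell=j$, then $Y_j$ is uniform on $[0,W_j]$. The choices
$\ell=j+1$ and $\ell=j+2$ make it uniform on $[0,t_{j+2}]$ and $[t_{j+2},W_j]$
respectively. Their weights $t_jt_{j+2}$ and $t_jt_{j+1}$ are proportional to the
lengths of these intervals, so $Y_j\sim\Unif[0,W_j]$. If all three weights vanish,
the totals are $D,D,0$ in some order, and we use $DU$, $D(1-U)$ and $0$ instead.

For $i$ in block $j$, set $X_i=c_i+w_i(Y_j/W_j-\frac12)$, or $X_i=c_i$ if $W_j=0$.
Then $X_i\sim\nu_i$ and $\sum_iX_i=T$.

\end{document}
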